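# The Stressed HulC: Uniformly Valid Black-Box Confidence Intervals for Tame Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling and the Adaptive HulC turn a point estimator into a confidence interval, but in irregular problems their coverage need not hold uniformly over distributions. We show that one modification restores uniformity in a large class of problems with i.i.d. data: calibrate by subsampling after the *worst deletion* of a vanishing fraction of the observations. The resulting Stressed HulC uses the estimator only as a black box. It needs no knowledge of the rate, the limit law, the median bias or the singular set.

We prove uniform asymptotic coverage whenever the estimator is pointwise consistent and the problem is *tame*. Tameness means that the statistics are o-minimally definable (for example, semialgebraic) functions of the sample size and of a finite-dimensional statistic, and that the target is a definable function of that statistic's population value. The statistic must have a uniform limit law that is stable under small reweightings. Sample means with bounded third moments and uniformly nondegenerate covariance qualify. For plug-in estimators based on such means, the interval is asymptotically exact at regular points, and elsewhere its multiplier is asymptotically at most the local least favorable one. That multiplier can be infinite. We also show that the Adaptive HulC can have worst-case coverage tending to zero, and that smoothness cannot replace tameness. The results are theoretical: the constants are not explicit, and the search over deletions is expensive.

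## 1 Introduction

A generic inference method takes a routine that computes an estimate and returns a confidence interval. For the interval to be reliable at some finite sample size, it should be *honest* over the model $\mathcal P$:
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ P\big(\theta(P)\in\widehat{\mathrm{CI}}_\alpha\big)\ \ge\ 1-\alpha .
$$
This is difficult when the rate or the limit law of the estimator changes across the model. Such changes occur near boundaries, at ties between means or eigenvalues, at zeros of a gradient, after model selection and under weak identification. The bootstrap can be inconsistent there (Fang and Santos, 2019), and the sampling distribution may have no uniformly consistent estimator (Leeb and Pötscher, 2005).

Subsampling is pointwise valid under very weak conditions (Politis and Romano, 1994; Bertail et al., 1999), but it need not be honest (Andrews and Guggenberger, 2010). The HulC of Kuchibhotla et al. (2024) reports the convex hull of a few independent estimates. It is honest when a uniform bound below $1/2$ on their median bias is known; see also Kuchibhotla et al. (2023) and Paul and Kuchibhotla (2024). Its adaptive variant estimates the median bias by subsampling. Kuchibhotla et al. (2024) found in simulations that this variant kept its coverage near a singularity where subsampling failed. They left uniform coverage in irregular problems as an open problem.

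The known remedies use the structure of the problem at hand. Size corrections require the family of limit laws along drifting sequences (Andrews and Guggenberger, 2009; McCloskey, 2017). Maximization over nuisance parameters requires a model to simulate from (Berger and Boos, 1994; Dufour, 2006; Xiong, 2017). Recent methods use the formula of a degenerate functional (Bei and Navjeevan, 2026) or the loss that defines the target (Takatsu and Kuchibhotla, 2025).

We show that a single black-box procedure is honest in every tame problem with a pointwise consistent estimator. Under moment conditions, these problems include plug-in estimates of maxima, eigenvalues, polynomials and ratios of means, as well as the lasso and pretest estimators in fixed dimension. The procedure is told neither the formula of the estimator nor the features of the data on which it depends. To our knowledge, no generic method was previously known to be honest in this generality.

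Two facts drive the proof. The first is a recurrence property of tame problems. If an interval undercovers at sample size $n$ under $P$, then nearly the same interval undercovers at any large $m\le n$ under a slight reweighting $Q$ of $P$. The size of the reweighting is bounded in terms of $m$ alone. The second is that a sample from $P$ contains a nearly complete sample from every such $Q$, obtained by rejection. A search over deletions therefore finds the failure without knowing where to look. By comparison, the conditions of Romano and Shaikh (2012) for uniform validity of subsampling compare the two sample sizes under the *same* distribution.

Several ingredients have precedents. Calibration by resampling is due to Loh (1987), and reweighted empirical distributions serve as least favorable families in DiCiccio and Romano (1990). Broderick et al. (2020) use worst-case deletion as a robustness diagnostic. Drton (2009) uses semialgebraic geometry to study limit laws at singularities. Our geometric arguments adapt Vitushkin's cube counting (Yomdin and Comte, 2004) and the principle that one-parameter definable families have Hausdorff limits (see Lion and Speissegger, 2004).

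Section 2 describes the method and gives the coverage and width theorems. Section 3 applies them to non-standard problems. Section 4 considers estimators that are not tame, and Section 5 concludes. The proofs are in the supplement, whose sections carry the prefix "S."

## 2 The Stressed HulC: Calibration by Worst-Case Deletion

This section has three main results.

1. Proposition 1 shows that the Adaptive HulC is not honest in general.
2. Theorem 1 bounds the miscoverage of the Stressed HulC in finite samples, uniformly over a tame problem. Corollary 1 gives tuning parameters that do not depend on the problem.
3. Theorem 2 bounds the width for plug-in and nearly plug-in estimators. Corollary 2 shows that, for plug-in estimators, honesty costs nothing to first order at regular points.

Throughout, $X_1,\dots,X_n$ are i.i.d. from $P\in\mathcal P$, and $\alpha\in(0,1)$.

### 2.1 Failure of the Adaptive HulC

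The Adaptive HulC draws $K_n$ subsamples of size $b$ and records the fraction of subsample estimates that do not exceed the full-sample estimate. It takes the distance of this fraction from $1/2$ as the median bias and chooses the number of batches accordingly.

**Proposition 1.** *Let $X_i\sim N(\mu,I_2)$ with $\mu\in(0,1]^2$, and estimate $\theta=\mu_1\mu_2^2$ by plugging in the sample mean. If $b/n\to0$ and $K_n\to\infty$, then the infimum over $\mu$ of the coverage of the Adaptive HulC, with batches of nearly equal size, tends to zero.*

The proof is in Section S.1. The estimator is asymptotically normal at every $\mu$ in this model. The failure occurs where subsamples cannot distinguish $\mu$ from the origin, at which the estimator is symmetric, while large batches almost always overestimate.

### 2.2 The procedure

Fix an integer $B\ge2$. All sample sizes are taken to be multiples of $B$, which costs fewer than $B$ observations. From $k$ observations we compute an estimate $\widehat\theta_k$, a center $\widehat c_k$ and a scale $\widehat s_k\ge0$. We consider intervals $\widehat c_k\pm\lambda\widehat s_k$. Three useful choices follow; the first two use the estimates from $B$ equal batches.

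- **Hull.** The center and scale are the midpoint and half-width of the hull of the batch estimates. The multiplier $\lambda=1$ gives the HulC, and $\lambda>1$ gives the inflated hulls of the Unimodal HulC.
- **Student.** The center is $\widehat\theta_k$. The scale is the sample standard deviation of the batch estimates divided by $\sqrt B$.
- **Root-$n$.** The center is $\widehat\theta_k$ and the scale is $k^{-1/2}$.

The task is to choose $\lambda$. Put $u(\lambda)=\lambda/(1+\lambda)$, $u(\infty)=1$ and $\inf\emptyset=\infty$.

> **Algorithm 1: Confidence interval by worst-case deletion (Stressed HulC)**
>
> **Input:** the data, the level $\alpha$, routines for $\widehat\theta,\widehat c,\widehat s$, a subsample size $m$ and a deletion fraction $\rho$.
>
> 1. Let $N$ be the largest multiple of $B$ not exceeding $(1-\rho)n$.
> 2. For each $A\subset\{1,\dots,n\}$ of size $N$, let $L_A(\lambda)$ be the fraction of ordered $m$-tuples $I$ of distinct elements of $A$ for which
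> $$|\widehat c(X_I)-\widehat\theta(X_A)|>\lambda\,\widehat s(X_I).$$
> Here $X_A$ lists the retained observations in their original order.
> 3. Set $\widetilde\lambda=\inf\{\lambda\ge0:\max_A L_A(\lambda)\le\alpha\}$.
> 4. Define $\widehat\lambda$ by $u(\widehat\lambda)=\min\{1,\,u(\widetilde\lambda)+\rho\}$.
> 5. **Return** $\widehat{\mathrm{CI}}_\alpha=[\widehat c_n-\widehat\lambda\widehat s_n,\ \widehat c_n+\widehat\lambda\widehat s_n]$, or $\mathbb R$ if $\widehat\lambda=\infty$.

With $\rho=0$ this is ordinary self-normalized subsampling.

### 2.3 Tame problems

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^p$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals (van den Dries, 1998).

We fix such a structure and call its sets *tame*. A function is tame if its graph is. Two structures are of particular interest.

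- The *power-tame* structure is generated by real powers and by analytic functions restricted to compact cubes (Miller, 1994).
- The *exp-tame* structure also contains $\exp$ and $\log$ (van den Dries and Miller, 1994).

Tameness is preserved by arithmetic, composition, case distinctions and optimization over tame sets.

We make three assumptions. Apart from $\widehat\theta,\widehat c,\widehat s$, the algorithm uses none of the objects that appear in them. Write $d_\square$ for the largest difference between two laws over products of intervals.

**(A1) An underlying statistic.** There are statistics $V_k\in\mathbb R^D$, a map $\mu$ from $\mathcal P$ onto a bounded tame set $M\subset\mathbb R^D$, a tame rate $\tau:[1,\infty)\to(0,\infty)$, a constant $K\ge1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that the following holds for each $P\in\mathcal P$.

There is a law $\nu_P$ with first absolute moment at most $K$ and with an almost everywhere positive density bounded by $K$. For every $\mu'\in M$ with $\delta:=|\mu'-\mu(P)|\le1/K$, there is a probability measure $Q\le(1+K\delta)P$ such that
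$$
d_\square\Big(\mathrm{Law}_Q\big(\tau(k)(V_k-\mu')\big),\ \nu_P\Big)\le\omega(\delta+1/k)\qquad\text{for all }k .
$$

**(A2) Tameness.** There are tame functions $g,T,T^c,T^s$, the last three defined on $\mathbb R^D\times[1,\infty)$ and with $T^s\ge0$, such that
$$
\theta(P)=g(\mu(P)),\qquad \widehat\theta_k=T(V_k,k),\qquad \widehat c_k=T^c(V_k,k),\qquad \widehat s_k=T^s(V_k,k).
$$

**(A3) Pointwise consistency.** For each fixed $P\in\mathcal P$, $\widehat\theta_k\to\theta(P)$ in probability.

Taking $\delta=0$ in (A1) forces $Q=P$. So (A1) asks for a uniform limit theorem for $V_k$, and for the ability to move $\mu(P)$ by a small reweighting that nearly preserves the limit law. The measure $Q$ need not belong to $\mathcal P$. The functions in (A2) may be discontinuous, and the estimator need not be uniformly consistent.

The main example is the **moment model**. Here $f$ maps an observation to $\mathbb R^d$, the set $\{E_Pf:P\in\mathcal P\}$ is tame, and
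$$
\sup_{P\in\mathcal P}E_P|f|^3<\infty,\qquad \inf_{P\in\mathcal P}\lambda_{\min}\big(\mathrm{Cov}_P f\big)>0 .
$$
The statistic $V_k$ lists the $B$ batch means of $f$. We identify $\mu(P)=E_Pf$ with its $B$-fold repetition and write $\bar f_k$ for the overall sample mean.

**Proposition 2.** *The moment model satisfies (A1) with $\tau(k)=\sqrt k$ and $\omega(t)=C\sqrt t$ for some constant $C$.*

This is proved in Section S.5.

### 2.4 Uniform coverage

The multiplier that an oracle knowing $P$ would use at level $a$ is
$$
\lambda_n(P;a):=\inf\big\{\lambda\ge0:\ P\big(|\widehat c_n-\theta(P)|>\lambda\widehat s_n\big)\le a\big\}. \tag{1}
$$
Our main result, proved in Sections S.2–S.4, says that $\widehat\lambda$ is a uniformly valid upper bound for it.

**Theorem 1.** *Assume (A1)–(A3). There are positive tame functions $\varphi,\psi$ with $\varphi(m)\to0$ as $m\to\infty$, and constants $C,\kappa>0$, with the following property. Suppose that*
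$$
\varphi(m)\le\rho\le1/2\qquad\text{and}\qquad n\ge\psi(m),
$$
*and put $\varepsilon_m=C\{\varphi(m)+\omega(\varphi(m))\}^\kappa$. Then, for every $\alpha\in(0,1)$,*
$$
\inf_{P\in\mathcal P}P\big(\widehat\lambda\ge\lambda_n(P;\alpha+\varepsilon_m)\big)\ge1-\varepsilon_m ,
$$
*and consequently*
$$
\inf_{P\in\mathcal P}P\big(\theta(P)\in\widehat{\mathrm{CI}}_\alpha\big)\ge1-\alpha-2\varepsilon_m .
$$

The functions $\varphi$ and $\psi$ depend on the problem. Because they are tame, their growth is restricted, and one choice of tuning parameters serves all problems at once.

**Corollary 1.** *Assume (A1)–(A3).*

*(a) In every power-tame problem, the Stressed HulC is honest with*
$$
m=B\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad \rho=1/\log n. \tag{2}
$$

*(b) In a power-tame moment model, there are $C,\kappa>0$ such that the coverage is at least $1-\alpha-Cm^{-\kappa}$ for all $P\in\mathcal P$ whenever $m\le n^\kappa$ and $m^{-\kappa}\le\rho\le1/2$.*

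*(c) In every exp-tame problem, the Stressed HulC is honest with $m=B\log^*n$ and $\rho=1/\log^*m$. Here $\log^*x$ is the number of logarithms needed to bring $x$ below one.*

**Remark 2.1.** Step 2 ranges over a superpolynomial number of sets. The proof of Theorem 1 is unchanged if Steps 1–4 use only the first $n_0\le n$ observations, provided $n_0\ge\psi(m)$. For instance, take $n_0\approx\log_2n$ and use (2) with $n_0$ in place of $n$. For a permutation-invariant estimator and the three choices in Section 2.2, calibration then needs $O(n)$ evaluations. The guarantee on the coverage error becomes correspondingly weaker. ⋄

### 2.5 Comparison with size-corrected and Wald intervals

The whole line is honest, so Theorem 1 needs a companion bound on the width. We work in the moment model, with $g$ defined on all of $\mathbb R^d$.

Let $\lambda_k^G(\mu,\Sigma;a)$ be the multiplier (1) for the target $g(\mu)$ when the batch means are independent $N(\mu,B\Sigma/k)$ vectors. The *local least favorable multiplier* is
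$$
\lambda^*(\mu_0,\Sigma;a):=\limsup_{\mu\to\mu_0,\ k\to\infty}\lambda^G_k(\mu,\Sigma;a).
$$
A fixed size correction would use this value if it knew all the limit laws and knew that $\mu$ was close to $\mu_0$.

**Theorem 2.** *Consider a moment model satisfying (A2). Let $m\to\infty$, $m^2/n\to0$ and $\rho\to0$. Let $P_n\in\mathcal P$ satisfy $E_{P_n}f\to\mu_0$ and $\mathrm{Cov}_{P_n}f\to\Sigma_0$. Suppose that either*

*(i) $\widehat\theta_k=g(\bar f_k)$; or*

*(ii) for some constant $L$, $\widehat s_k\ge1/(L\sqrt k)$, and $|\widehat\theta_k-g(\bar f_k)|\le L/\sqrt k$ whenever $\bar f_k$ lies in a fixed neighborhood of $\mu_0$.*

*Then, for every $\varepsilon\in(0,\alpha)$,*
$$
P_n\big(\widehat\lambda\le\lambda^*(\mu_0,\Sigma_0;\alpha-\varepsilon)+\varepsilon\big)\to1 .
$$

Call $\mu$ *regular* if $g$ is continuously differentiable near $\mu$ and $\nabla g(\mu)\ne0$.

**Corollary 2.** *Consider a power-tame moment model with a pointwise consistent plug-in estimator $g(\bar f_k)$. Use the tuning (2) and any of the three choices in Section 2.2. If $P\in\mathcal P$ and $E_Pf$ is regular, then*
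$$P\big(\theta(P)\in\widehat{\mathrm{CI}}_\alpha\big)\to1-\alpha .$$
*For the Student choice, $\widehat\lambda$ converges in probability to the upper $\alpha/2$ quantile of $t_{B-1}$. For the root-$n$ choice, the ratio of the width to the Wald width tends to one in probability. If $g$ is not constant on any nonempty open set, then Lebesgue-almost every $\mu$ is regular.*

Both results are proved in Section S.6.

## 3 Applications to non-standard problems

In this section all functions are power-tame and the tuning is (2). The first three examples are in the moment model.

### 3.1 Singular functionals

The plug-in estimator of a squared mean has median bias $1/2$ at zero, and its rate changes there from $n^{-1/2}$ to $n^{-1}$. Products of means and the cubic in Proposition 1 also have varying rates. Define the local modulus
$$
w_n(\mu):=\sup_{|h|\le n^{-1/2}}|g(\mu+h)-g(\mu)| .
$$

**Corollary 3.** *Let $g$ be tame, and analytic and nonconstant on a connected open set containing the closure of $\{E_Pf:P\in\mathcal P\}$. With the plug-in estimator and the hull choice, the Stressed HulC is honest. Along every sequence $P_n\in\mathcal P$, its width is $O_{P_n}(w_n(E_{P_n}f))$.*

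The proof is in Section S.6. For $\alpha\le1/4$, this order is optimal at interior points of the model $N(\mu,I_d)$. Indeed, samples of size $n$ at $\mu$ and at $\mu+h$, with $|h|\le n^{-1/2}$, are within total variation $0.39$. An honest interval therefore contains both targets with probability at least $0.61-2\alpha-o(1)$.

### 3.2 Constraints, ties and shrinkage

The positive part of a mean, the maximum of several means and the eigenvalues of a covariance matrix are locally Lipschitz semialgebraic functions of moments. Corollary 1 gives honest intervals for their plug-in estimators. With the root-$n$ choice, the Lipschitz bound makes $\lambda^*$ finite, so Theorem 2 gives width $O_P(n^{-1/2})$ uniformly.

Next consider a coefficient of the best linear predictor in fixed dimension, with population Gram matrices bounded away from singularity. Let $f$ list the distinct nonconstant entries of $XX^\top$ and $XY$. The lasso with penalty proportional to $k^{-1/2}$ is a semialgebraic function of $(\bar f_k,k)$. Its optimality conditions place it within $O(k^{-1/2})$ of least squares. Theorem 2(ii) applies, and the root-$n$ interval centered at the lasso is honest with width $O_P(n^{-1/2})$.

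Least squares after a pretest with a fixed threshold is also semialgebraic, so Corollary 1(a) applies to it. Selection by BIC is exp-tame and falls under Corollary 1(c).

### 3.3 Weak identification

Let $\theta=\mu_1/\mu_2$ over a bounded tame set of means with $\mu_2\ne0$. The plug-in estimator is consistent at each point, although in general not uniformly. Corollary 1 still gives honesty.

In normal models where this ratio is unbounded, an interval that is almost surely bounded has worst-case coverage zero (Gleser and Hwang, 1987). Any procedure with the scope of Theorem 1 must therefore sometimes return an unbounded set.

### 3.4 Heavy tails

Assumption (A1) does not require a Gaussian limit or a $\sqrt k$ rate.

**Proposition 3.** *Let $X_i=\mu+\xi_i\in\mathbb R^d$, where $\mu$ ranges over a bounded tame set and the $\xi_i$ have a fixed centered law. Suppose that $k^{-1/p}\sum_{i\le k}\xi_i$ converges to a $p$-stable law, $1<p<2$, that is not supported on a hyperplane. Then the batch means satisfy (A1) with $\tau(k)=k^{1-1/p}$.*

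The proof is in Section S.5. The same algorithm is thus honest for the maximum of several such means, without knowledge of $p$ or of the asymmetry of the tails. In this setting the bootstrap fails even for a single mean (Athreya, 1987).

## 4 Confidence Intervals without Tameness

Outside tame problems, the method retains pointwise validity. It needs no condition on median bias or unimodality, although we make no claim about its width.

**Proposition 4.** *Suppose that $r_k(\widehat\theta_k-\theta(P))$ converges under $P$ to a law without atoms, for some $r_k>0$. Use the hull choice with $\rho\le1/2$, $m\to\infty$, $m/n\to0$ and $r_{m/B}/r_N\to0$. Then $\liminf_nP(\theta(P)\in\widehat{\mathrm{CI}}_\alpha)\ge1-\alpha$.*

For honesty, some assumption must link the behavior of the estimator at different sample sizes. Smoothness is not enough. Let $X_i\sim N(\mu,1)$ with $\mu\in[0,1]$. A *smooth problem* consists of a target $g(\mu)$ and estimators $g_k(\bar X_k)$ such that:

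- $g$ and all $g_k$ are infinitely differentiable, and $g_k\to g$ uniformly;
- at every $\mu$, $\sqrt k\{g_k(\bar X_k)-g(\mu)\}$ has a nondegenerate centered normal limit.

**Proposition 5.** *Let $\alpha<1/2$. Consider a rule that computes an interval from the data and the functions $g_1,\dots,g_n$. It cannot both be honest in every smooth problem and have width tending to zero in probability at every $\mu$ in every smooth problem.*

Both propositions are proved in Section S.7.

## 5 Conclusions and Future Directions

In a tame problem, a failure of coverage at the full sample size can be reproduced at a much smaller sample size by deleting a few observations. This makes size correction automatic. A pointwise consistent estimator yields an honest interval, and for plug-in estimators in the moment model the correction disappears at regular points.

Three limitations remain. First, our constants are not explicit and we report no simulations. A practical version needs an efficient search over deletions. Second, near a singularity the method protects against the worst nearby distribution, and it can be wider than a procedure that uses the model to rule that distribution out. Third, the estimator must be an exact function of a statistic of fixed dimension. It would be valuable to prove a recurrence property for isotonic regression, for growing dimension and for dependent data.

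---

# Supplement: Proofs

We use the following standard facts. For (F1)–(F4), see van den Dries (1998). For (F5), see Miller (1994) and van den Dries and Miller (1994, 1996). A *tame family* is the family of fibers of a tame set.

- **(F1)** A set described from tame sets using Boolean operations and quantifiers over real variables is tame. In particular, finite-valued suprema and infima of tame functions over tame families are tame.
- **(F2)** Tame sets are Borel, and their boundaries are Lebesgue-null. In a tame family, the number of connected components is uniformly bounded.
- **(F3)** An unbounded tame subset of $[1,\infty)$ contains a half-line. A tame function on $[1,\infty)$ is eventually continuous and either constant or strictly monotone.
- **(F4)** A tame function on $\mathbb R^d$ is continuously differentiable outside a closed tame null set.
- **(F5)** A positive power-tame function on $[1,\infty)$ is asymptotic to $cx^a$ for some $c>0$ and $a\in\mathbb R$. An exp-tame function is eventually bounded by a finite iterate of $\exp$.

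We also use two probability bounds. A U-statistic of order $m$ on $N$ observations, with a kernel in $[0,1]$, has variance at most $m/N$ (Hoeffding, 1948). For $k$ i.i.d. centered vectors $\xi_i\in\mathbb R^d$ with identity covariance, the normal approximation to the normalized sum has error at most $C_dE|\xi_1|^3/\sqrt k$ over convex sets (Bentkus, 2005).

The constant $C$ may change from line to line.

## S.1 Proof of Proposition 1

Take $\mu_1=(nb)^{-1/4}$ and $\mu_2=1/n$. Since $\sqrt b\,\mu\to0$, a subsample estimate multiplied by $b^{3/2}$ converges in law to $Z_1Z_2^2$, where $Z_1,Z_2$ are independent standard normals. This law is continuous and symmetric. Also, $b^{3/2}\widehat\theta_n\to0$ in probability.

For fixed $t$, the fraction of scaled subsample estimates below $t$ has variance at most $b/n+1/K_n$. Hence the fraction of subsample estimates below $\widehat\theta_n$ tends to $1/2$. The estimated median bias tends to zero, so the number of batches is bounded by a constant with probability tending to one.

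For any fixed number of batches, each batch mean satisfies $\bar X_1/\mu_1\to1$ and $|\bar X_2|/\mu_2\to\infty$ in probability. Every batch estimate therefore exceeds $\theta$ with probability tending to one, and the hull misses $\theta$. ∎

## S.2 Probabilities of tame sets

Let $\mathcal N$ be the class of laws on $\mathbb R^D$ whose density and first absolute moment are bounded by $K$. Enlarging $K$ preserves (A1), so we may assume that the standard Gaussian law $\gamma$ belongs to $\mathcal N$.

The probability of a tame set need not be a tame function of its parameters. We replace it by the *thickness*
$$
\mathrm{th}(E):=\sup\big\{r\in(0,1]:\ E\cap[-2/r,2/r]^D\text{ contains a closed cube of side }r\big\},
$$
where cubes are parallel to the axes and $\sup\emptyset=0$. By (F1), thickness is a tame function of the parameter in any tame family.

**Lemma 1.** *Let $\mathcal E$ be a tame family of subsets of $\mathbb R^D$, and put $\kappa=1/(D^2+D+1)$. There is a constant $C$ such that the following hold for all $E\in\mathcal E$ and $\nu\in\mathcal N$.*

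*(a) For every law $G$, $|G(E)-\nu(E)|\le C\,d_\square(G,\nu)^\kappa$.*

*(b) $\nu(E)\le C\,\mathrm{th}(E)^{1/D}$.*

*(c) For each $r>0$ there is $\delta>0$ such that $\gamma(E)\le\delta$ implies $\mathrm{th}(E)\le r$.*

*(d) The family $\mathcal E$ is totally bounded for the distance $\gamma(E\triangle E')$.*

*Proof.* Fix $R\ge1$ and put $r=R^{-D}$. The boundary $Y=\partial E$ is closed and null, so some translate of the lattice $r\mathbb Z^D$ avoids it. Consider the closed cubes of this grid that meet $[-R,R]^D$. They lie in $[-2R,2R]^D$, and there are at most $C(R/r)^D$ of them.

We claim that at most $C(R/r)^{D-1}$ of these cubes meet $Y$. For such a cube, choose a face $F$ of smallest dimension $q$ that meets $Y$, counting the cube as a face of itself. Then $q\ge1$, and $Y$ misses the relative boundary of $F$. Let $H$ be the affine span of $F$. The set $Y\cap F$ is open and closed in $Y\cap H$, so the relative interior of $F$ contains a connected component of $Y\cap H$.

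By (F2), the number of components of $Y\cap H$ is bounded uniformly in $E$ and $H$. Each plane $H$ therefore accounts for boundedly many faces. There are at most $C(R/r)^{D-q}$ relevant grid planes of dimension $q$, and each face belongs to at most $2^D$ cubes. This proves the claim.

Every other cube lies inside $E$ or inside its complement. Now make the cubes half-open. Let $E^-$ be the union of those whose closures lie in $E$ and miss $Y$. Let $E^+$ consist of $E^-$, the cubes whose closures meet $Y$, and the complement of the union of all the cubes. Then $E^-\subset E\subset E^+$, and
$$
\nu(E^+\setminus E^-)\le C(R/r)^{D-1}r^D+K/R\le C/R. \tag{E.1}
$$

The union of all the cubes is a box. Comparing $G$ and $\nu$ on this box and on each cube gives
$$|G(E)-\nu(E)|\le C/R+CR^{D(D+1)}d_\square(G,\nu).$$
Taking $R=d_\square(G,\nu)^{-\kappa}$ proves (a).

If $\mathrm{th}(E)<r\le1$, then $E^-$ is empty, because $2R\le2/r$. So (E.1) gives $\nu(E)\le Cr^{1/D}$. Letting $r$ decrease to $\mathrm{th}(E)$ proves (b). The case $\mathrm{th}(E)=1$ is trivial.

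If $\mathrm{th}(E)>r$, then $E$ contains a cube of side $r$ inside $[-2/r,2/r]^D$. The Gaussian measure of such a cube is bounded below in terms of $r$. This proves (c).

For fixed $R$, the sets $E^-$ are translates of finitely many bounded sets by vectors in $[0,r]^D$. They form a totally bounded family, since translation is continuous in $L^1$. Together with (E.1), this proves (d). ∎

## S.3 Recurrence across sample sizes

Let $\mathcal X=M\times[0,1)$. For $x=(\mu,v)\in\mathcal X$, write $\lambda_v=v/(1-v)$, so that $u(\lambda_v)=v$. For real $k\ge1$ and $\eta\ge0$, and with $y=\mu+z/\tau(k)$, define
$$
\begin{aligned}
E_\eta(x,k)&:=\{z:\ |T^c(y,k)-g(\mu)|>\lambda_vT^s(y,k)+\eta\},\\
F_\eta(\mu,k)&:=\{z:\ |T(y,k)-g(\mu)|>\eta\}.
\end{aligned}
$$
On the first set, the interval misses the target by more than $\eta$. On the second, the estimate errs by more than $\eta$. These sets and their pairwise symmetric differences form one tame family, to which we apply Lemma 1.

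**Lemma 2.** *Assume (A1)–(A3). There are tame functions $\varphi_1,\psi_1$ with $1/j\le\varphi_1(j)\to0$ and $\psi_1\ge1$ that have the following property. For all $k\ge j\ge1$ and $x\in\mathcal X$, there are $x'=(\mu',v')\in\mathcal X$ and $\eta>0$ such that, for every $\nu\in\mathcal N$,*
$$
|x-x'|\le\varphi_1(j),\qquad
\nu\big(E_0(x,k)\triangle E_\eta(x',j)\big)\le\varphi_1(j),\qquad
\sup_{\ell\ge\psi_1(j)}\nu\big(F_\eta(\mu',\ell)\big)\le\varphi_1(j).
$$

*Proof.* **Step 1: every error set recurs.** Define
$$
\varphi_0(j):=\sup_{k\ge j}\ \sup_{x\in\mathcal X}\ \inf_{\tilde x\in\mathcal X}\Big\{|x-\tilde x|+\mathrm{th}\big(E_0(x,k)\triangle E_0(\tilde x,j)\big)\Big\}.
$$
This function is at most one, and it is tame by (F1). We show that it tends to zero.

Suppose not. Then there are $\varepsilon>0$, numbers $k_i\ge j_i\to\infty$ and points $x_i$ for which the infimum exceeds $\varepsilon$. Put $E_i=E_0(x_i,k_i)$. Since $\mathcal X$ is bounded, Lemma 1(d) lets us pass to a subsequence along which both $x_i$ and $E_i$ are Cauchy.

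Fix $\delta>0$. By Lemma 1(c), there is $i_0$ such that
$$|x_i-x_{i_0}|+\mathrm{th}(E_i\triangle E_{i_0})\le\delta\qquad\text{for all }i\ge i_0 .$$
The set
$$
J:=\big\{k\ge1:\ |\tilde x-x_{i_0}|+\mathrm{th}\big(E_0(\tilde x,k)\triangle E_{i_0}\big)\le\delta\text{ for some }\tilde x\in\mathcal X\big\}
$$
is tame and contains every $k_i$ with $i\ge i_0$. By (F3) it contains a half-line, so $j_i\in J$ for large $i$.

For a corresponding point $\tilde x$, Lemma 1(b) and the triangle inequality give
$$
|\tilde x-x_i|\le2\delta,\qquad \gamma\big(E_0(\tilde x,j_i)\triangle E_i\big)\le2C\delta^{1/D}.
$$
The constant $C$ does not depend on $\delta$ or $i_0$. For small $\delta$, Lemma 1(c) shows that the infimum at $(j_i,k_i,x_i)$ is less than $\varepsilon$. This is a contradiction.

**Step 2: consistency in terms of thickness.** Fix $\mu\in M$ and $\eta>0$, and choose $P\in\mathcal P$ with $\mu(P)=\mu$. By (A3), (A1) and Lemma 1(a), $\nu_P(F_\eta(\mu,\ell))\to0$ as $\ell\to\infty$ through sample sizes. The density of $\nu_P$ is positive almost everywhere, so $\gamma\ll\nu_P$ and $\gamma(F_\eta(\mu,\ell))\to0$ as well.

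By Lemma 1(c), the thickness tends to zero through sample sizes. It is a tame function of $\ell$, so by (F3),
$$
\mathrm{th}\big(F_\eta(\mu,\ell)\big)\to0\qquad\text{as }\ell\to\infty\text{ through real values}. \tag{E.2}
$$

**Step 3: the recurrence is detectable.** Call $s\ge1$ *sufficient for $j$* if, for every $\tilde x\in\mathcal X$, there are $x'=(\mu',v')\in\mathcal X$ and $\eta>0$ such that
$$
|\tilde x-x'|\le\frac1j,\qquad
\mathrm{th}\big(E_0(\tilde x,j)\triangle E_\eta(x',j)\big)\le\frac1j,\qquad
\sup_{\ell\ge s}\mathrm{th}\big(F_\eta(\mu',\ell)\big)\le\frac1j. \tag{E.3}
$$

We show that a sufficient $s$ exists for each $j$. Let $\delta$ correspond to $r=1/j$ in Lemma 1(c). By total boundedness, there is a finite set $\mathcal X_j\subset\mathcal X$ such that each $\tilde x\in\mathcal X$ has some $x'\in\mathcal X_j$ with
$$|\tilde x-x'|\le1/j,\qquad \gamma\big(E_0(\tilde x,j)\triangle E_0(x',j)\big)\le\delta/2 .$$
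As $\eta\downarrow0$, the sets $E_\eta(x',j)$ increase to $E_0(x',j)$. So a single $\eta>0$ gives $\gamma(E_0(x',j)\setminus E_\eta(x',j))\le\delta/2$ for all $x'\in\mathcal X_j$. The first two conditions in (E.3) follow. The third holds for large $s$ by (E.2), because $\mathcal X_j$ is finite.

Sufficiency is a tame condition on $(j,s)$ by (F1), and it persists when $s$ increases. Hence
$$\psi_1(j):=1+\inf\{s:\ s\text{ is sufficient for }j\}$$
is a tame function, and $\psi_1(j)$ is sufficient for $j$.

**Step 4: conclusion.** Given $x$ and $k\ge j$, choose $\tilde x$ with
$$|x-\tilde x|+\mathrm{th}\big(E_0(x,k)\triangle E_0(\tilde x,j)\big)\le\varphi_0(j)+1/j .$$
Then choose $x'$ and $\eta$ as in (E.3), with $s=\psi_1(j)$. Lemma 1(b) and the triangle inequality give the three bounds, with $\varphi_1(j)=C\{\varphi_0(j)+1/j\}^{1/D}$ for a large constant $C$. ∎

## S.4 Proof of Theorem 1 and Corollary 1

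Set
$$\varphi=2K\varphi_1,\qquad \psi(m)=3\psi_1(m)+3m^4+6B .$$
The hypotheses then give
$$
\frac1m\le\varphi_1(m)\le\frac{\rho}{2K},\qquad N\ge n/3\ge\max\{\psi_1(m),m^4\}.
$$
Let $\beta=C\,\omega(\varphi(m))^\kappa$, with $C$ and $\kappa$ from Lemma 1(a), and let $\zeta=\varphi_1(m)+\beta$.

If $\delta\le\varphi_1(m)$ and $k\ge m$, then $\delta+1/k\le\varphi(m)$. So the law in (A1) and $\nu_P$ differ by at most $\beta$ on each of the sets $E_\eta$ and $F_\eta$.

Fix $P\in\mathcal P$, and put $v^\circ=u(\lambda_n(P;\alpha+4\zeta))$. We prove that
$$
P\big(u(\widehat\lambda)\ge v^\circ\big)\ge1-3\zeta. \tag{E.4}
$$
We may assume that $v^\circ>0$. Choose $v\in[0,v^\circ)$ with $v\ge v^\circ-\rho/2$, and let $x=(\mu(P),v)$. By (1), the interval with multiplier $\lambda_v$ misses $\theta(P)$ with probability greater than $\alpha+4\zeta$. Hence
$$\nu_P\big(E_0(x,n)\big)>\alpha+4\zeta-\beta .$$

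**A nearby distribution that fails at size $m$.** Apply Lemma 2 with $j=m$ and $k=n$ to obtain $x'=(\mu',v')$ and $\eta$. Let $Q$ be the measure that (A1) provides for $P$ and $\mu'$. Then $Q\le(1+\rho/2)P$ and $v'\ge v^\circ-\rho$. Moreover,
$$
Q\big(|\widehat c_m-g(\mu')|>\lambda_{v'}\widehat s_m+\eta\big)>\alpha+4\zeta-2\beta-\varphi_1(m)\ge\alpha+2\zeta, \tag{E.5}
$$
$$
Q\big(|\widehat\theta_N-g(\mu')|>\eta\big)\le\varphi_1(m)+\beta=\zeta. \tag{E.6}
$$

**A sample from $Q$ inside the data.** Using auxiliary randomness, retain each $X_i$ independently with probability
$$\frac{1}{1+\rho/2}\,\frac{dQ}{dP}(X_i).$$
The number retained is binomial with mean at least $(1-\rho/2)n$. By Chebyshev's inequality, it is less than $N$ with probability at most $1/(n\rho^2)\le1/m\le\zeta$.

Otherwise, let $A$ consist of the first $N$ retained indices. Conditionally on the set of retained indices, $X_A$ is an i.i.d. sample from $Q$.

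**The algorithm detects the failure.** Let $U$ be the fraction of ordered $m$-tuples $I$ of distinct elements of $A$ with
$$|\widehat c(X_I)-g(\mu')|>\lambda_{v'}\widehat s(X_I)+\eta .$$
This is a U-statistic. Its mean exceeds $\alpha+2\zeta$ by (E.5), and its variance is at most $m/N\le\zeta^3$. So $U\le\alpha$ with probability at most $\zeta$.

Combine this with (E.6) and the bound on the number retained. With probability at least $1-3\zeta$, the set $A$ exists, $U>\alpha$, and $|\widehat\theta(X_A)-g(\mu')|\le\eta$. On this event, the triangle inequality gives $L_A(\lambda_{v'})\ge U>\alpha$.

Since $L_A$ is nonincreasing, $\widetilde\lambda\ge\lambda_{v'}$. Therefore
$$u(\widehat\lambda)\ge\min\{1,v'+\rho\}\ge v^\circ .$$
The multiplier $\widehat\lambda$ does not depend on the auxiliary randomness, so (E.4) follows.

Choose the constant in $\varepsilon_m$ so that $\varepsilon_m\ge4\zeta$. This gives the first assertion of the theorem.

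For the second, write $\lambda^\circ=\lambda_n(P;\alpha+\varepsilon_m)$. If $\lambda^\circ=\infty$, the output is $\mathbb R$ whenever $\widehat\lambda\ge\lambda^\circ$. If $\lambda^\circ<\infty$, the infimum in (1) is attained by right continuity, so the interval with multiplier $\lambda^\circ$ misses with probability at most $\alpha+\varepsilon_m$. That interval is contained in $\widehat{\mathrm{CI}}_\alpha$ whenever $\widehat\lambda\ge\lambda^\circ$. In both cases the miscoverage is at most $\alpha+2\varepsilon_m$. ∎

*Proof of Corollary 1.* In the power-tame case, (F5) gives $a>0$ such that $\varphi(m)\le m^{-a}$ and $\psi(m)\le m^{1/a}$ for large $m$. The tuning (2) therefore meets the conditions of Theorem 1 for large $n$, which proves (a).

In the moment model, Proposition 2 bounds $\varepsilon_m$ by a constant times a negative power of $m$. This proves (b), after enlarging the constant to cover small $m$.

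In the exp-tame case, apply (F5) to $\psi$ and to the eventual inverse of $1/\varphi$. For some $q$ and all large $m$,
$$\psi(m)\le\exp_q(m),\qquad \varphi(m)\le1/\log_q(m),$$
where the subscript denotes $q$-fold iteration. Since $\log^*$ diverges more slowly than every $\log_q$, part (c) follows. ∎

## S.5 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\xi=f-E_Pf$, $\xi_L=\xi\,1\{|\xi|\le L\}$ and $\Gamma=E_P[\xi\xi_L^\top]$. Since
$$\|\Gamma-\mathrm{Cov}_Pf\|\le E_P|\xi|^3/L,$$
a single large $L$ makes $\Gamma^{-1}$ uniformly bounded over $\mathcal P$. The function
$$h=\Gamma^{-1}(\xi_L-E_P\xi_L)$$
is then uniformly bounded, with $E_Ph=0$ and $E_P[\xi h^\top]=I_d$.

For small $a\in\mathbb R^d$, let $dQ=(1+a^\top h)\,dP$. Then
$$Q\le(1+C|a|)P,\qquad E_Qf=E_Pf+a,\qquad \mathrm{Cov}_Qf=\mathrm{Cov}_Pf+O(|a|),$$
and third moments remain uniformly bounded.

Take $\nu_P=N(0,B\,\mathrm{Cov}_Pf)^{\otimes B}$. The Berry–Esseen error for the $B$ independent batch means is $O(k^{-1/2})$. Replacing $\mathrm{Cov}_Qf$ by $\mathrm{Cov}_Pf$ changes the Gaussian law by $O(|a|)$ in total variation. This gives (A1). ∎

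*Proof of Proposition 3.* The law of $\xi$ is not supported on a hyperplane, so the matrix $\Gamma$ above is invertible for large $L$. Define $h$ and $Q$ in the same way. Fix $t\in\mathbb R^d$, and put
$$s=k^{-1/p}t,\qquad R_s=e^{is^\top\xi}-1-is^\top\xi .$$
Attraction to the stable law with normalization $k^{1/p}$ implies $P(|\xi|>x)\le Cx^{-p}$. Hence $kE_P|R_s|=O(1)$. Also, $kE_PR_s$ converges to the logarithm of the stable characteristic function at $t$.

Since
$$E_Qe^{is^\top\xi}=1+is^\top a+E_P[(1+a^\top h)R_s],$$
we obtain
$$
k\log E_Qe^{is^\top(\xi-a)}=kE_PR_s+O(|a|)+O(k^{1-2/p}).
$$
The centered and scaled sample mean under $Q$ thus has the same stable limit whenever $a\to0$ and $k\to\infty$. Nothing here depends on the location $\mu$.

The characteristic function of the limit has modulus at most $e^{-c|t|^p}$ with $p>1$. Its density is therefore bounded and real analytic, and hence positive almost everywhere. Its first moment is finite. Weak convergence to a law with a density is uniform over boxes, so (A1) holds for the independent batch means. ∎

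## S.6 Proofs of Theorem 2 and Corollaries 2 and 3

*Proof of Theorem 2.* We may assume that $\lambda^*:=\lambda^*(\mu_0,\Sigma_0;\alpha-\varepsilon)$ is finite. Put
$$\lambda=\lambda^*+\varepsilon/3,\qquad \nu_0=N(0,B\Sigma_0)^{\otimes B}.$$
Extend the definition of $E_0$ to all $\mu\in\mathbb R^d$; the family remains tame. By the definition of $\lambda^*$,
$$
\nu_0\big(E_0((\mu,u(\lambda)),k)\big)\le\alpha-\varepsilon\qquad\text{for all $\mu$ near $\mu_0$ and all large $k$}. \tag{E.7}
$$

The third-moment bound implies that the empirical mean and covariance of $f$ converge in probability to $\mu_0$ and $\Sigma_0$. It also implies that $n^{-1}\sum_i|f(X_i)|^3=O_P(1)$. By Hölder's inequality, deleting any $n-N=o(n)$ observations changes the first two empirical moments by $o_P(1)$, uniformly over the deleted set.

So, uniformly in $A$, the empirical law of $X_A$ gives $f$ a mean $\mu_A=\mu_0+o_P(1)$, a covariance $\Sigma_0+o_P(1)$ and a third absolute moment $O_P(1)$.

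Sampling $m$ indices from $A$ with or without replacement differs by at most $m^2/N$ in total variation. Apply the Berry–Esseen bound conditionally on the data, followed by Lemma 1(a) and (E.7). Uniformly in $A$, the fraction of tuples $I$ with
$$|\widehat c(X_I)-g(\mu_A)|>\lambda\widehat s(X_I)$$
is at most $\alpha-\varepsilon+o_P(1)$.

In case (i), this fraction equals $L_A(\lambda)$. In case (ii), with probability tending to one it is at least $L_A(\lambda+L^2\sqrt{m/N})$ for every $A$. In both cases, $\widetilde\lambda\le\lambda^*+2\varepsilon/3$ with probability tending to one. Since $\rho\to0$, the result follows. ∎

*Proof of Corollary 2.* Let $\mu_0=E_Pf$. For every sequence $\mu_k\to\mu_0$,
$$\sqrt k\,\{g(\mu_k+z/\sqrt k)-g(\mu_k)\}\to\nabla g(\mu_0)^\top z$$
locally uniformly in $z$. Hence the ratio $|\widehat c_k-\theta|/\widehat s_k$ has the same limit law under $P$ as in the Gaussian model along any such sequence. This law is:

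- for the hull choice, the absolute midrange of $B$ standard normals divided by their half-range;
- for the Student choice, that of $|t_{B-1}|$;
- for the root-$n$ choice, that of $|N(0,\sigma^2)|$, where $\sigma^2=\nabla g(\mu_0)^\top(\mathrm{Cov}_Pf)\nabla g(\mu_0)$.

Each has a continuous and strictly increasing distribution function on $[0,\infty)$. Theorems 1 and 2 now show that $\widehat\lambda$ converges in probability to its $1-\alpha$ quantile. The statements about coverage and width follow.

By (F4), $g$ is continuously differentiable on an open tame set of full measure. Its critical points there form a tame set. If $g$ is not constant on any nonempty open set, this set has empty interior and is null by (F2). ∎

*Proof of Corollary 3.* Continuity of $g$ gives (A3), so the interval is honest by Corollary 1.

Let $\mu_k\to\mu_0$, with $\mu_0$ in the closure of the set of means. Some derivative of $g$ of order $q\ge1$ is nonzero at $\mu_0$. Let $p_k$ be the Taylor polynomial of degree $q$ of
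$$G_k(z):=g(\mu_k+z/\sqrt k)-g(\mu_k).$$
Then $\sup_{|z|\le1}|p_k(z)|\ge ck^{-q/2}$ for large $k$, while $G_k-p_k=O(k^{-(q+1)/2})$ on bounded sets. So every subsequence has a further subsequence along which $G_k/w_k(\mu_k)$ converges locally uniformly to a nonconstant polynomial $p$.

Along this subsequence, $(\widehat c_k-\theta,\widehat s_k)/w_k(\mu_k)$ converges in law to the midrange and half-range of $p(Z_1),\dots,p(Z_B)$, where the $Z_j$ are independent nondegenerate Gaussian vectors. This holds in the Gaussian model. It also holds under any sequence in $\mathcal P$ with means $\mu_k$ and converging covariances.

The variable $p(Z_1)$ has no atoms, so the half-range is positive almost surely. It follows that $\lambda^*(\mu_0,\Sigma_0;a)<\infty$ for every $a>0$, and that $\widehat s_n=O_{P_n}(w_n(E_{P_n}f))$. Every sequence in $\mathcal P$ has a subsequence with converging means and covariances. Theorem 2 therefore gives $\widehat\lambda=O_{P_n}(1)$, which completes the proof. ∎

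## S.7 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* The pair $r_{k/B}(\widehat c_k-\theta,\widehat s_k)$ converges in law to $(W_c,W_s)$, the midrange and half-range of $B$ independent copies of the limit. A nontrivial linear relation between two independent atomless variables has probability zero. Hence $W_s>0$ almost surely, and
$$H(\lambda):=\Pr(|W_c|>\lambda W_s)$$
decreases continuously from one to zero. Given $\varepsilon\in(0,1-\alpha)$, choose $\lambda$ with $H(\lambda)=\alpha+\varepsilon$. Then choose $\delta>0$ with $\Pr(|W_c|>\lambda W_s+\delta)>\alpha$.

Take $A=\{1,\dots,N\}$. With probability tending to one, $r_{m/B}|\widehat\theta(X_A)-\theta|\le\delta$. On this event, $L_A(\lambda)$ is at least the fraction of tuples $I$ with
$$|\widehat c(X_I)-\theta|>\lambda\widehat s(X_I)+\delta/r_{m/B}.$$
This U-statistic has vanishing variance, and the limit inferior of its mean exceeds $\alpha$. So $\widehat\lambda\ge\lambda$ with probability tending to one. The miscoverage is therefore at most $\alpha+\varepsilon+o(1)$. ∎

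*Proof of Proposition 5.* Suppose that such a rule exists. Let $\mu_\ell=1/(\ell+1)$. Choose smooth functions $b_\ell\ge0$ with disjoint supports in $(0,1)$ that accumulate only at zero. Choose them so that $a_\ell:=b_\ell(\mu_\ell)>0$ and all derivatives of $b_\ell$ of orders $0,\dots,\ell$ are bounded by $4^{-\ell}$.

For integers $n_1<n_2<\cdots$, set
$$
g(x)=x+\sum_\ell b_\ell(x),\qquad g_k(x)=x+\sum_{\ell:\,n_\ell<k}b_\ell(x).
$$
The functions are smooth, $g'\ge1/2$, and $g_k\to g$ uniformly. Near each $\mu>0$, $g_k=g$ for all large $k$. Near zero, $g_k(x)=x+o(|x|)$ uniformly in $k$. So this is a smooth problem, and it remains one if only finitely many of the $b_\ell$ are kept.

Choose the $n_\ell$ recursively. In the problem that keeps only $b_1,\dots,b_{\ell-1}$, the target at $\mu_\ell$ is $\mu_\ell$ itself. By the two assumed properties of the rule, we can take $n_\ell$ so large that the interval contains $\mu_\ell$ and has width less than $a_\ell$, with probability at least $1-\alpha-1/\ell$.

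The functions $g_1,\dots,g_{n_\ell}$ are the same in this truncated problem and in the full one. At sample size $n_\ell$, the rule therefore has the same output distribution in both. In the full problem, however, the target at $\mu_\ell$ is $\mu_\ell+a_\ell$. Its coverage is at most $\alpha+1/\ell$. Since $\alpha<1/2$, this contradicts honesty. ∎
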